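# How Fast Can Response Regret Vanish in Self-Play?

Claude

*Autonomous unpublished manuscript*

## Abstract

Response regret compares an agent with a robot that replaces it at a random time and keeps playing with probability $\gamma$ after each step. Two agents that minimize its swap version approach the correlated equilibria of the discounted repeated game. We ask how quickly this can happen when both agents know the game and are designed together. For traditional regret, the rate $O(1/T)$ is always available. For response regret, the answer is governed by an exponent $\alpha(\gamma)\in(0,1]$, defined through the Rényi entropies of those equilibria. If $\alpha(\gamma)<1$, every pair of behaviors leaves some agent with swap response regret at least $T^{-\alpha(\gamma)-o(1)}$. In every bimatrix game, for all but countably many $\gamma$, a jointly designed pair of regret minimizers achieves $T^{-\alpha(\gamma)+o(1)}$. Exceptional values of $\gamma$ do occur. Zero-sum games have none, and for these games we give explicit exponents for both swap and external response regret.

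## Introduction

Zinkevich (Zin05) introduced response regret to hold an agent accountable for the way its opponent reacts to it. He showed that if two agents minimize swap response regret, then their behaviors, resumed from a random point of their history, form an approximate correlated equilibrium of the repeated game. He also named slow convergence as the main drawback of the concept.

One reason for slowness is that an agent must experiment to find out how its opponent would respond. Suppose we remove this reason, by letting one designer who knows the game write both agents. How fast can their regret then vanish?

It can still be very slow. A history of length $T$ offers only $T$ places to start, so a robot that watches for long enough can work out where it is and predict what comes next. The agents must make their play look random from a typical starting point. In matching pennies with $\gamma=0.9$, this alone forces about $\epsilon^{-13}$ steps before both swap response regrets fall below $\epsilon$.

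We first review the definitions. Then we define the exponent, state the main theorem, and prove its lower and upper bounds. We finish with zero-sum games, two examples, and some open questions.

## Fundamentals of Response Regret

### Games and Behaviors

Agents $1$ and $2$ have finite action sets $A_1,A_2$, and $A=A_1\times A_2$. We write $u_i(b,c)$ for the utility of agent $i$ when it plays $b$ and the other agent, $-i$, plays $c$. Shifting and scaling utilities does not affect our exponents, so we assume that both minimax values are $0$ and that $|u_i|\le1$. The set of **punishments** of agent $i$,

$$Q_i=\{q\in\Delta(A_{-i}):u_i(b,q)\le0\text{ for all }b\},$$

is then nonempty and compact. By the minimax theorem, agent $i$ also has a **safe** mixed strategy, which earns at least $0$ against every action.

Let $H$ be the set of finite histories. Fix $\gamma\in(0,1)$, and for an infinite history $h$ let $u_i^\gamma(h)=\sum_{t\ge1}\gamma^{t-1}u_i(h_t)$. A deterministic behavior is a map $H\to A_i$. A randomized behavior is a distribution over deterministic behaviors, drawn privately before play.

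### Robots and Bags

A **ball** is a pair of deterministic behaviors, and a **bag** is a finite multiset of balls. A **robot** for agent $i$ plays in its place. Before each step, it receives as a suggestion the action that agent $i$'s behavior prescribes at the current history. It chooses using only the actions and suggestions it has seen. Its **advantage** on a ball is its discounted utility minus the discounted utility of always obeying.

The **gain** of agent $i$ on a bag is the largest total advantage of a single robot. Randomizing does not help the robot, and gain is subadditive under unions of bags.

When two deterministic behaviors play each other, their continuations after $0,1,\dots,T-1$ steps form a bag of $T$ balls. Let $G_i(T)$ be the gain on this bag. The **swap response regret** $R_i(T)$ of (Zin05) is the same quantity divided by $T$, except that all trials are cut off at time $T$. Hence

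$$|G_i(T)-TR_i(T)|\le 2/(1-\gamma)^2. \tag{1}$$

For **external response regret**, the robot receives no suggestions, and (1) holds again. The regret of randomized behaviors is that of their realizations.

A behavior **minimizes** one of these regrets if, for each $\epsilon>0$, there is a $T_0$ such that against every deterministic opponent, the probability that the regret exceeds $\epsilon$ at some $T>T_0$ is less than $\epsilon$. Theorems 2 and 3 of (Zin05) state that minimizers of both kinds exist for every game and discount factor. We use this only in Lemma 7.

A **correlated equilibrium** is a distribution over balls on which no robot has positive expected advantage. Its **outcome** is the law of the history when both agents obey. Let $\mathcal E_\gamma$ be the set of these outcomes. It is nonempty, since a Nash equilibrium of the stage game can be repeated.

### Scripts

A **script** is a sequence $(\mathbf a_t,y^1_t,y^2_t)_{t\ge1}$ with $\mathbf a_t\in A$ and $y^i_t\in A_{-i}$. It defines a ball as follows. The agents play $\mathbf a_t$ until somebody departs from it. If agent $i$ alone departs first, then at each later time $t$ the other agent plays $y^i_t$, while agent $i$'s behavior prescribes a fixed default action. After a simultaneous first departure, both play their defaults. The continuations along the obedient history are the balls of the shifted scripts.

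## The Exponent of a Repeated Game

For a law $\mu$ on infinite histories, let $\mu(x)$ be the probability that play begins with $x\in H$. When $\mu(x)>0$, let $\mu_x$ be the conditional law of what follows. For $0\le s<1$, put

$$Z_k(\mu,s)=\sum_{|x|=k}\mu(x)^{1-s}.$$

For $s>0$, the number $s^{-1}\log Z_k$ is the Rényi entropy of order $1-s$ of the first $k$ steps. Jensen's inequality gives

$$Z_k(\mu,s')\le Z_k(\mu,s)^{s'/s}\qquad(0\le s'<s<1). \tag{2}$$

Define

$$\alpha(\gamma)=\sup\Big\{s\in[0,1):\ \sum_{x\in H}\gamma^{|x|}\mu(x)^{1-s}<\infty\ \text{ for some }\mu\in\mathcal E_\gamma\Big\}.$$

Since $Z_k\le|A|^{sk}$, this exponent is positive.

To see where it comes from, imagine imitating $\mu$ with $T$ balls. A history $x$ should receive $T\mu(x)$ balls, but it must receive a whole number of them. The natural error is $\min\{1,T\mu(x)\}\le(T\mu(x))^{1-s}$, and the robot values this error at $\gamma^{|x|}$.

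**Theorem 1** *Fix a bimatrix game.*

*(a) If $\alpha(\gamma)<1$ and $s>\alpha(\gamma)$, there is a $T_0$ such that every pair of deterministic behaviors satisfies $\max_iR_i(T)\ge T^{-s}$ for all $T\ge T_0$.*

*(b) For all but countably many $\gamma\in(0,1)$, there are two randomized behaviors, each minimizing swap response regret, that satisfy $\max_iR_i(T)\le T^{-\alpha(\gamma)+o(1)}$ in every realization when they play each other.*

Part (a) also applies to every realization of randomized behaviors. The behaviors in (b) are built from both utility functions and share a script. When $\alpha(\gamma)=1$ we claim no lower bound, and the regret can be zero.

### Earlier Work

With traditional swap regret, two coordinated agents achieve $O(1/T)$ by following a sequence whose counts stay within a constant of those of a correlated equilibrium; such sequences exist for every distribution (AHMP09). When regret is evaluated on mixed strategies, even uncoupled agents achieve swap regret $O(\log T/T)$ (AFK+22) and external regret $O(1/T)$ (LFO26). Theorem 1(a) rules out such a guarantee for response regret. Liu et al. (LOYZ26) study a different regret against responsive opponents, under restrictions on memory and variation.

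The closest work concerns repeated games with limited randomness (NO00; BF11; HNU15; VG19), where the idea of exploiting an opponent by learning its random seed was developed. Those results mainly relate a budget of random bits or Shannon entropy to average payoffs. Here discounting leads to Rényi entropy, and the balls must all be continuations of one pair of behaviors. Arieli and Babichenko (AB17) bounded the speed of arbitrary dynamics in one-shot games through the granularity of approximate equilibria, and connected granularity with discrepancy theory. We use both ideas. We know of no earlier determination of the best self-play rate for response regret.

## What a Small Bag Gives Away

Let $\nu$ be a finite measure on infinite histories. For $|x|=k$ and $a,b\in A_i$, let $[x,a]$ be the event that play begins with $x$ and agent $i$ then plays $a$. Define

$$L^i_{x,a,b}(\nu)=\int_{[x,a]}\Big(u_i(b,h_{k+1,-i})-u_i^\gamma(h_{k+1},h_{k+2},\dots)\Big)\,d\nu(h).$$

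This is the benefit of replacing $a$ by $b$ and earning $0$ afterwards. Put

$$\Phi_k(\nu)=\gamma^k\sum_{|x|=k}\sum_{i,a}\max_b\,[L^i_{x,a,b}(\nu)]_+,\qquad\Phi=\sum_{k\ge0}\Phi_k.$$

If $\nu$ has mass $N$, then $\Phi_k(\nu)=O(\gamma^kN)$. Thus $\Phi$ is continuous on the space of probability measures, which is compact in the weak topology.

**Lemma 2** *If $\nu$ counts the obedient histories of a bag, then for each $k$ the two gains sum to at least $\Phi_k(\nu)$. A probability measure $\mu$ is in $\mathcal E_\gamma$ if and only if $\Phi(\mu)=0$.*

**Proof.** Let the robot obey for $k$ steps. If it has then seen $x$ and the suggestion $a$, and $\max_bL^i_{x,a,b}>0$, it plays a maximizing $b$ and uses its safe strategy thereafter. Otherwise it keeps obeying. Its expected total advantage is at least agent $i$'s share of $\Phi_k$. This proves the first claim. Applied to a distribution over balls, it shows that $\Phi$ vanishes on $\mathcal E_\gamma$.

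Conversely, suppose that $\Phi(\mu)=0$. Draw a script with $(\mathbf a_t)\sim\mu$ and with all $y^i_t$ drawn independently from some $q_i\in Q_i$. A robot expects at most $0$ on each step after its first departure. Its expected advantage is therefore at most the sum of $\gamma^{|x|}L^i_{x,a,b}(\mu)\le0$ over its possible first departures $(x,a,b)$. ∎

It follows that $\mathcal E_\gamma$ is compact, convex, and closed under $\mu\mapsto\mu_x$. For $\mu\in\mathcal E_\gamma$, let $q$ be the law of the first action of agent $-i$. Summing $L^i_{\emptyset,a,b}\le0$ over $a$ gives

$$\mathbb E_\mu[u_i^\gamma]\ \ge\ \max_bu_i(b,q)\ \ge\ 0. \tag{3}$$

In particular, if agent $i$ expects exactly $0$, then $q\in Q_i$.

**Lemma 3** *If $\alpha(\gamma)<s<1$, there is a $k\ge1$ such that $\gamma^kZ_k(\mu,s)>1$ for all $\mu\in\mathcal E_\gamma$.*

**Proof.** Suppose not. Choose $s'\in(\alpha(\gamma),s)$, and let $m_k=\min_{\mu\in\mathcal E_\gamma}Z_k(\mu,s')$. By (2), $1\le m_k\le\gamma^{-ks'/s}$. Choose $\lambda$ with $\gamma^{-s'/s}<\lambda<1/\gamma$. The positive sequence $m_k/\lambda^k$ tends to zero, so infinitely many of its terms are smaller than all earlier terms.

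For such a $k$, let $\mu^k$ attain $m_k$. Its continuations belong to $\mathcal E_\gamma$, so $m_k\ge Z_j(\mu^k,s')\,m_{k-j}$ for $j\le k$. Hence $Z_j(\mu^k,s')\le\lambda^j$. A limit point $\mu\in\mathcal E_\gamma$ of these laws satisfies this bound for every $j$. Then $\sum_j\gamma^jZ_j(\mu,s')<\infty$, which contradicts $s'>\alpha(\gamma)$. ∎

**Proof of Theorem 1(a).** Fix $s\in(\alpha(\gamma),1)$, and take $k$ from Lemma 3. By compactness, there is a $\delta>0$ such that every probability measure with $\Phi(\mu)<\delta$ has $\gamma^kZ_k(\mu,s)\ge1$. We show by induction on $N$ that a measure counting $N$ histories satisfies

$$\Phi(\nu)\ge\delta N^{1-s}. \tag{4}$$

If $\Phi(\nu)\ge\delta N$, there is nothing to prove. Otherwise, let $\nu^x$ count the continuations of the $N_x$ histories that begin with $x$. The choice of $\delta$ gives

$$\gamma^k\sum_{|x|=k}N_x^{1-s}\ge N^{1-s}.$$

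Since $\gamma^k<1$, at least two $N_x$ are positive. So this case does not arise when $N=1$, and each $N_x$ is smaller than $N$. By induction,

$$\Phi(\nu)\ge\gamma^k\sum_{|x|=k}\Phi(\nu^x)\ge\delta\gamma^k\sum_{|x|=k}N_x^{1-s}\ge\delta N^{1-s}.$$

Now apply (4) to the bag of $T$ continuations. Beyond the first $O(\log T)$ levels, the terms of $\Phi$ sum to $O(1)$. Lemma 2 gives

$$\delta T^{1-s}\le O(\log T)\,\big(G_1(T)+G_2(T)\big)+O(1).$$

By (1), $\max_iR_i(T)=\Omega(T^{-s}/\log T)$, uniformly over behaviors. Since $s$ can be arbitrarily close to $\alpha(\gamma)$, the claim follows. ∎

This argument applies to any bag of $T$ balls, however they are chosen.

## Building a Fast Pair of Agents

The equilibria in the definition of $\alpha$ need not be stationary, and their punishments may need more randomness than their outcomes do. We first repair both defects by raising the discount factor slightly. We then round the resulting random process to one script. Finally, we protect the agents against opponents who ignore the script.

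### Making an Equilibrium Stationary

A **machine** has finitely many states, one of which is the root. At each step, it draws a joint action from a distribution determined by its state. With a fixed probability $\theta>0$, independently of everything else, it then restarts at the root. Otherwise, it moves to a state determined by its current state and the joint action.

An **$s$-plan** for $\gamma$ consists of a machine, whose stationary output law we call $\pi$, together with punishments $q_i\in Q_i$ and lengths $\ell_i\in\{1,2,\dots,\infty\}$. We require, for all $i,x,a,b$, that

$$L^i_{x,a,b}(\pi)\le-\frac{\gamma^{\ell_i+1}}{1-\gamma}\,\pi([x,a]), \tag{5}$$

$$\sum_{x\in H}\gamma^{|x|}\pi(x)^{1-s}<\infty,\qquad\sum_{k=0}^{\ell_i}\Big(\gamma\sum_cq_i(c)^{1-s}\Big)^k<\infty. \tag{6}$$

Here $\gamma^\infty=0$. Condition (5) says that $\ell_i$ steps of punishment are enough to deter a departure. Define also

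$$\lambda_i(s)=\min_{q\in Q_i}\sum_cq(c)^{1-s}.$$

Using randomization to absorb extra patience is a standard device, related to the monotonicity theorem of (APS90). The point of the next lemma is to keep the entropy under control while doing so.

**Lemma 4** *If $0\le s<\alpha(\beta)$, then every $\gamma>\beta$ sufficiently close to $\beta$ has an $s$-plan. Consequently, all but countably many $\gamma$ have an $s$-plan for every $s\in[0,\alpha(\gamma))$.*

**Proof.** By (2), there are $\mu\in\mathcal E_\beta$ and $\rho\in(\beta,1)$ with $\sum_k\rho^kZ_k(\mu,s)<\infty$. Below, $z$ ranges over histories of positive probability. Put

$$W_i(z)=\mathbb E_{\mu_z}[u_i^\beta]\ge0,\qquad f(z)=\sum_k\rho^kZ_k(\mu_z,s).$$

Then

$$f(z)=1+\rho\sum_{\mathbf a}\mu_z(\mathbf a)^{1-s}f(z\mathbf a), \tag{7}$$

so every $f(z)$ is finite and at least $1$.

Call agent $i$ *flat* if $W_i(z)=0$ for all $z$. For each agent that is not flat, pick a continuation in which its value is positive. Replace $\mu$ by the average of itself and these continuations. The average is in $\mathcal E_\beta$, and $f$ stays finite because $p\mapsto p^{1-s}$ is subadditive. Each agent is now flat or has $W_i(\emptyset)>0$.

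Take $\gamma>\beta$ so close to $\beta$ that, with $\theta=1-\beta/\gamma$ and all small $\eta>0$,

$$\Lambda:=(1+\eta)/\rho+\theta^{1-s}|A|f(\emptyset)<1/\gamma.$$

*The machine.* Partition the histories $z$ into finitely many classes, on each of which $W_1$ and $W_2$ vary by at most $\eta$. Let $\emptyset$ form its own class. In each class, choose a representative whose $f$ is at most $1+\eta$ times the infimum of $f$ on the class. Write $\bar z$ for the representative of $z$.

The states are the representatives, and the root is $\emptyset$. In state $r$, the machine draws $\mathbf a$ with probability $\mu_r(\mathbf a)$. It restarts with probability $\theta$, and otherwise moves to $\overline{r\mathbf a}$. Let $P_r$ be its output law from state $r$.

*Entropy.* By subadditivity,

$$Z_{k+1}(P_r,s)\le\sum_{\mathbf a}\mu_r(\mathbf a)^{1-s}\Big(Z_k(P_{\overline{r\mathbf a}},s)+\theta^{1-s}Z_k(P_\emptyset,s)\Big).$$

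Induction and (7) give $Z_k(P_r,s)\le\Lambda^kf(r)$. Since $\pi$ is a finite mixture of the $P_r$, the first sum in (6) is finite.

*Incentives.* The values $V_i(r)=\mathbb E_{P_r}[u_i^\gamma]$ satisfy

$$V_i(r)=\sum_{\mathbf a}\mu_r(\mathbf a)\big(u_i(\mathbf a)+\beta V_i(\overline{r\mathbf a})\big)+(\gamma-\beta)V_i(\emptyset).$$

The right side is a $\gamma$-contraction in $V_i$. With $d_i=(\gamma-\beta)W_i(\emptyset)/(1-\gamma)$, the function $W_i+d_i$ satisfies this equation to within $\eta$. Hence $|V_i-W_i-d_i|\le\eta/(1-\gamma)$. The discounted continuation value after playing $\mathbf a$ in state $r$ is therefore

$$\beta V_i(\overline{r\mathbf a})+(\gamma-\beta)V_i(\emptyset)\ \ge\ \beta W_i(r\mathbf a)+\kappa_i,$$

where $\kappa_i=d_i-\eta/(1-\gamma)$. For a flat agent, the zero function solves the equation exactly, and we take $\kappa_i=0$ instead.

Since $\mu_r\in\mathcal E_\beta$, Lemma 2 now gives $L^i_{\emptyset,a,b}(P_r)\le-\kappa_iP_r([\emptyset,a])$ at discount factor $\gamma$. Every $\pi_x$ is a mixture of the $P_r$, so

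$$L^i_{x,a,b}(\pi)\le-\kappa_i\,\pi([x,a]).$$

*Punishments.* If agent $i$ is not flat, take $\eta$ small enough that $\kappa_i>0$. Any $q_i\in Q_i$ and a large finite $\ell_i$ then satisfy (5) and (6).

If agent $i$ is flat, then by (3) its opponent's conditional action distribution under $\mu$ always lies in $Q_i$. By subadditivity, $Z_1(\mu_z,s)\ge\lambda_i(s)$ for every $z$, so $Z_k(\mu,s)\ge\lambda_i(s)^k$. It follows that $\gamma\lambda_i(s)<\rho\lambda_i(s)<1$. Take $\ell_i=\infty$, and let $q_i$ attain $\lambda_i(s)$. This completes the plan.

*Countability.* For rational $s$, consider the set of $\gamma$ that satisfy $s<\alpha(\gamma)$ but have no $s$-plan. Each of its points is the left endpoint of an open interval that misses the set. These intervals are disjoint, so the set is countable. Finally, an $s$-plan is also a plan for every smaller exponent. ∎

### Rounding a Plan to a Script

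Sampling a plan would leave counting errors of order $\sqrt T$, which is too large. Sequences with polylogarithmic errors in their block counts are known for uniformly distributed digits (Lev99). For machines, we obtain them from the rounding argument of Beck and Fiala (BF81), applied to one residue class of times after another.

**Lemma 5** *Let $\xi_1,\xi_2,\dots$ be independent and finitely valued. For $t\le n$, let $f_t\in\mathbb R^d$ be a function of $\xi_t,\dots,\xi_{t+M-1}$ with $\|f_t\|_1\le B$. Let $J=1+\lfloor\log_2n\rfloor$. Then some realization satisfies*

$$\Big\|\sum_{t\le m}(f_t-\mathbb Ef_t)\Big\|_\infty\le2M^2J^2B\qquad\text{for all }m\le n.$$

**Proof.** First consider a finite sum $\sum_jX_j(\xi_j)$ with $\|X_j\|_1\le B'$. We claim that some realization is within $2B'$ of the mean in every coordinate.

Start with the weights $w_{j,z}=\Pr[\xi_j=z]$. Call a weight floating if it lies in $(0,1)$, and suppose that $F>0$ weights float. At most $F/2$ indices $j$ have a floating weight. Call a coordinate active if the absolute values of the floating $X_j(z)$ in that coordinate sum to more than $2B'$. Fewer than $F/2$ coordinates are active.

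We can therefore move the floating weights, preserving every $\sum_zw_{j,z}$ and every active coordinate of $\sum w_{j,z}X_j(z)$, until another weight reaches $0$ or $1$. Repeat until none floats. Once a coordinate is inactive, it changes by at most $2B'$ in total. This proves the claim.

Now form a longer vector $F_t$. It has a block of coordinates for each dyadic interval of length at most $n$, and holds a copy of $f_t$ in the blocks whose intervals contain $t$. Thus $\|F_t\|_1\le JB$.

Fix the $\xi_j$ in $M$ rounds, one residue class modulo $M$ per round. Each $F_t$ involves just one variable of the current class. So the conditional expectation of $\sum_tF_t$, given the earlier choices and the current class, has the form $\sum_jX_j(\xi_j)$ with $B'=MJB$. By the claim, each round can be completed while moving the conditional expectation by at most $2MJB$. The total error is at most $2M^2JB$, and $\{1,\dots,m\}$ is a disjoint union of at most $J$ dyadic intervals. ∎

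**Lemma 6** *For each $s$-plan, there is a constant $C$ such that for every $n\ge2$ some script of length $n$ has the following property. However it is continued, and for every $m\le n$, both gains on the bag of its first $m$ shifts are at most $Cn^{1-s}\log^6n$.*

**Proof.** A *pattern* for agent $i$ is a pair $v=(x,y)$, where $x\in H$ and $y$ is a finite word of at most $\ell_i$ actions from $A_{-i}$. Its length is $|v|=|x|+|y|$. It *occurs at $t$* if the joint actions from time $t$ begin with $x$, and the sequence $y^i$ from time $t+|x|$ begins with $y$. At most $k+1$ patterns of length $k$ occur at any time. Let $N_m(v)$ count the occurrences at times $1,\dots,m$.

Consider the ideal random script, whose joint actions follow $\pi$ and whose $y^i_t$ are independent draws from $q_i$. There, $v$ occurs with probability $P(v)=\pi(x)\prod_jq_i(y_j)$. By (6),

$$\sum_v\gamma^{|v|}P(v)^{1-s}<\infty. \tag{8}$$

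*Gain is bounded by counting error.* Fix a deterministic robot. Overestimate its utility by paying it $1$ on every step more than $\ell_i$ steps after its first departure. Up to and including that departure, it observes the scripted joint actions. Afterwards it observes only $y^i$, since the suggestions are constant. Its overestimated advantage from time $t$ therefore has the form

$$\sum_vc(v)\gamma^{|v|}\,\mathbf 1[v\text{ occurs at }t],$$

where $c(v)$ does not depend on $t$, and $|c(v)|\le2/\gamma+1/(1-\gamma)$. On the ideal script, the expectation of this expression is at most $0$. This follows from (5) by summing over first departures, as in Lemma 2. The gain is thus at most a constant times

$$S_m=\sum_v\gamma^{|v|}\,|N_m(v)-mP(v)|.$$

*Short patterns can be counted accurately.* Choose $K=O(\log n)$ with $\gamma^K\le1/n$ and $(1-\theta)^K\le1/n$. For each integer $t$, let an independent seed specify a joint action for every state, a restart coin, and $y^1_t,y^2_t$. Define $\mathbf a_t$ by starting the machine at the root at time $t-K$ and running it on these seeds. This agrees with the stationary run unless $K$ successive coins all fail to restart. So a pattern of length at most $K$ occurs at $t$ with probability within $K/n$ of $P(v)$.

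Apply Lemma 5 to the indicator vector of the patterns of length at most $K$, for both agents, that occur at $t$. Here $M=2K$ and $B=O(K^2)$. Changing the script after time $n$ alters each count by at most $K$. We obtain a script with

$$|N_m(v)-mP(v)|\le D=O(\log^6n)\qquad(|v|\le K,\ m\le n), \tag{9}$$

where we may take $D\ge K$.

*Summing the errors.* Patterns longer than $K$ contribute at most $2n\sum_{k>K}(k+1)\gamma^k=O(K)$ to $S_m$.

Arrange the patterns in a tree, in which a parent is obtained by deleting the last symbol. Each pattern has at most $2|A|$ children. Call $v$ heavy if $|v|\le K$ and $nP(v)\ge1$. The root is heavy. Every other pattern of length at most $K$ is heavy or lies in the subtree of a non-heavy child $w$ of a heavy pattern, with $|w|\le K$.

For such a $w$, (9) gives $N_m(w)+mP(w)\le D+2$. The sum of $N_m+mP$ over the patterns $j$ levels below $w$ is at most $j+1$ times as large. The whole subtree therefore contributes $O(D\gamma^{|w|})$. Altogether,

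$$S_m\le O(D)\sum_{v\text{ heavy}}\gamma^{|v|}\le O(D)\,n^{1-s}\sum_v\gamma^{|v|}P(v)^{1-s},$$

and (8) finishes the proof. ∎

### Checking the Other Agent

An agent that simply follows a script does not minimize regret. A familiar remedy is to switch to a robust algorithm when the opponent misbehaves; see, for example, (SALS15). Here, watching is not enough. An opponent could follow the script while being unwilling to punish, so the agent must occasionally test it.

**Lemma 7** *Suppose that a script has $G_i(T)\le o(T)$ for both agents. Then there are two regret minimizers whose gains in self-play exceed those of the script by $O(\log^6T)$, uniformly over realizations. This holds for both swap and external response regret.*

**Proof.** Let $k_t=\lceil2\log(t+1)/\log(1/\gamma)\rceil$. Divide each history into *normal* steps and *penalty phases*. If agent $i$ alone departs from $\mathbf a_t$ at a normal step $t$, the next $k_t$ steps are a penalty phase for $i$. All other steps are normal.

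Each agent privately marks each time $t$ independently with probability $(\ln t)^2/t$, and attaches to $t$ a uniformly random string of its own actions. A marked time $t$ is a *test time* if there are at most $(\ln t)^4$ marks up to $t$. Agent $i$ behaves as follows.

1. At a normal step it follows the script, unless the step is one of its test times. In that case it plays the attached string, at that step and throughout any penalty phase for $i$ that immediately follows.
2. In any other penalty phase for $i$, it plays its default action. In a penalty phase for the other agent, it plays $y_t^{-i}$.
3. It *quits* at the start of a normal step $t$ if the other agent has departed at more than $(\ln t)^4$ normal steps, or has ever failed to play $y^i$ during a penalty phase for $i$. From then on, it runs a fresh, independent copy of a minimizer from (Zin05).

We analyze agent 1. Given $\ell$, call a step $t$ of the realized history *eligible* if it is normal, agent 1 has not quit, $k_t\ge\ell$, and agent 2 follows the script at $t$. An eligible step is *suspect* if some string of $\ell$ actions, beginning with a departure at $t$, would make agent 2 fail to play $y^1$ at one of the next $\ell$ steps. It is *clean* if it is neither suspect nor a test time of agent 1.

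Suppose that steps $t,\dots,t+\ell-1$ are clean. Then the first $\ell$ steps of any robot's trial from $t$ are exactly as on the script, and so is obedient play. The robot's advantage on this ball differs from its advantage on the script's ball by at most

$$4\gamma^\ell/(1-\gamma). \tag{10}$$

*Self-play.* Neither agent ever quits. For the trial from $t$, take $\ell=k_t$. Every step from $t$ onward is clean unless it is a test time of some agent or lies in a penalty phase. Up to time $T+k_T$ there are $O(\log^5T)$ such steps, and each affects $O(\log T)$ trials. For the remaining trials, the bounds (10) have a finite sum. This proves the claim about self-play.

*An arbitrary deterministic opponent.* Given $\epsilon$, fix $\ell$ so that (10) is less than $\epsilon$. Whether $t$ is suspect is determined before the mark and string of $t$ are used. So at a suspect step, with conditional probability at least $|A_1|^{-\ell}(\ln t)^2/t$, the step is marked and its string would expose agent 2. If that mark is a test time, agent 1 quits at the next normal step, and no later step is suspect.

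Consider the interval $[2^j,2^{j+1})$. The number of marks up to its end has mean and variance $O(j^3)$. By Chebyshev's inequality, all marks in the interval are test times except with probability $O(j^{-5})$. Therefore the interval contains more than $2^j/j$ suspect steps with probability at most $O(j^{-5})+e^{-\Omega(j)}$. These bounds are summable and do not depend on the opponent. With probability at least $1-\epsilon$, there are thus $O(T/\log T)$ suspect steps up to $T$, for all $T\ge2$ at once. Before agent 1 quits, only $O(\log^5T)$ other steps fail to be clean.

On this event, (10) and the assumption on the script show that the trials beginning before agent 1 quits have gain at most $\epsilon T+o(T)$. The remaining trials belong to the fresh minimizer, which faces a deterministic continuation of the opponent. With probability at least $1-\epsilon$, their gain is at most $\epsilon T+O(1)$ for all $T$. None of the error terms depends on the opponent. Subadditivity and (1) show that agent 1 minimizes regret. ∎

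**Proof of Theorem 1(b).** Take $\gamma$ outside the countable set of Lemma 4. Concatenate scripts of lengths $2^j$ from Lemma 6, using an $s_j$-plan for block $j$. Let $s_j$ approach $\alpha(\gamma)$, changing plans so slowly that their constants $C_j$ are $2^{o(j)}$. By subadditivity,

$$G_i(T)\le\sum_{j\le1+\log_2T}C_j\,j^6\,2^{j(1-s_j)}\le T^{1-\alpha(\gamma)+o(1)}.$$

Now apply Lemma 7 and (1). ∎

## Zero-Sum Games

In a zero-sum game, $Q_i$ is the set of optimal strategies of agent $-i$. The exponent can then be read from the stage game, and external response regret can be treated too. We begin with a lemma that holds in every game.

**Lemma 8** *If $s<1$ and $\gamma\lambda_i(s)>1$, there is a $\delta>0$ such that, on every bag of $N$ balls, some robot for agent $i$ earns total utility at least $\delta N^{1-s}$ without using suggestions.*

**Proof.** By compactness, choose $\delta$ so that $\max_bu_i(b,q)<\delta$ implies $\gamma\sum_cq(c)^{1-s}\ge1$. Let $q$ be the distribution of the opponent's first action in the bag. The robot begins with a best reply to $q$, which earns at least $0$. If it earns at least $\delta N$ in total, the robot plays safely afterwards.

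Otherwise, the opponent's action splits the bag into at least two smaller bags, of sizes $Nq(c)$. By induction, the robot earns at least $\gamma\delta\sum_c(Nq(c))^{1-s}\ge\delta N^{1-s}$ on their continuations. ∎

**Theorem 9** *In a zero-sum game, for every $\gamma\in(0,1)$,*

$$\alpha(\gamma)=\sup\{s\in[0,1):\gamma\,\lambda_1(s)\lambda_2(s)<1\},$$

*and Theorem 1(b) holds with no exceptional $\gamma$. Both parts of Theorem 1 also hold for external response regret, again with no exceptions, when $\alpha$ is replaced by*

$$\alpha^{\rm ext}(\gamma)=\sup\{s\in[0,1):\gamma\max(\lambda_1(s),\lambda_2(s))<1\}.$$

**Proof.** Let $\mu\in\mathcal E_\gamma$. By (3), all its continuation values are $0$. Let $p$ be the law of its first joint action. Lemma 2 says that each recommended action $a$ of agent 1 is a best reply to $p(\cdot\mid a)$. These best replies earn at least $0$, and they average $0$. So every $p(\cdot\mid a)$ is in $Q_1$. The marginal of agent 1 is in $Q_2$ by (3).

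It follows that $Z_1(\mu,s)\ge\lambda_1(s)\lambda_2(s)$. Applying this to continuations gives $Z_k(\mu,s)\ge(\lambda_1(s)\lambda_2(s))^k$. Equality holds when the agents independently repeat strategies $q_i$ attaining $\lambda_i(s)$, which proves the formula. When $\gamma\lambda_1(s)\lambda_2(s)<1$, this one-state machine is an $s$-plan with $\ell_1=\ell_2=\infty$. So Lemma 4 is not needed.

For the external lower bound, let $\alpha^{\rm ext}<s<1$. Then $\gamma\lambda_i(s)>1$ for some $i$. Otherwise, (2) would give $\gamma\lambda_i(s')<1$ for both agents and all $s'<s$. The obedient utilities cancel in the sum of the two gains. One robot earns $\delta T^{1-s}$ by Lemma 8, and the other earns at least $0$ by playing safely. Now use (1).

For the external upper bound, let $s<\alpha^{\rm ext}$. Use the ideal script with independent $y^i_t\sim q_i$ and $\mathbf a_t=(y^2_t,y^1_t)$. The opponent of a robot for agent $i$ now plays $y^i$ whatever the robot does. The robot's utility thus involves only patterns $(\emptyset,y)$, and its expectation is at most $0$. For these patterns, the sum (8) is $\sum_k(\gamma\lambda_i(s))^k<\infty$.

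Round as in Lemma 6, using these patterns and the single joint actions. The robot's total utility is then at most $O(n^{1-s}\log^6n)$. The obedient total is $(1-\gamma)^{-1}\sum_{t\le m}u_i(\mathbf a_t)+O(1)$. Since $\mathbb Eu_i(\mathbf a_t)=0$ on the ideal script, (9) bounds its absolute value by $O(\log^6n)$. Concatenate the scripts and apply Lemma 7 as before. ∎

If the optimal strategies $p$ and $q$ are unique and $\alpha<1$, then $\alpha$ solves

$$\gamma\Big(\sum_ap(a)^{1-\alpha}\Big)\Big(\sum_cq(c)^{1-\alpha}\Big)=1.$$

Equations of this shape also determine the quantization rates of self-similar measures (GL00). In matching pennies with $\gamma>1/2$, the swap exponent is $\log_4(1/\gamma)$ and the external exponent is $\log_2(1/\gamma)$. So the time needed to reach a given swap response regret is roughly the square of the time needed for external response regret.

## Two General-Sum Examples

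### Patience Can Hurt and Then Help

**Game 1: Shapley's Game**

| | R | P | S |
|---|---|---|---|
| r | 0,0 | 0,1 | 1,0 |
| p | 1,0 | 0,0 | 0,1 |
| s | 0,1 | 1,0 | 0,0 |

Before normalization, each minimax value in Game 1 is $1/3$. We show that $\alpha$ is not monotone in $\gamma$.

For $\gamma\le1/6$, repeat the correlated equilibrium that is uniform on the six off-diagonal cells. It has $Z_k=6^{sk}$, so $\alpha(\gamma)=1$.

For $\gamma\ge(\sqrt7-1)/2$, let the agents take turns winning. The current loser expects $\gamma/(1-\gamma^2)$, and the winner expects more. A departure yields at most $1+\gamma/(3(1-\gamma))$, which is no larger. This single history is an equilibrium outcome, so again $\alpha(\gamma)=1$.

Now let $1/2<\gamma<3/4$. The normalized equilibrium values are nonnegative and sum to at most $1/(3(1-\gamma))$. Suppose that some cell has conditional probability $p$ at some step. An agent that gets $0$ there can switch actions, gaining $1$ on that cell and losing at most $1$ elsewhere. By Lemma 2,

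$$p\le p^*:=\frac12+\frac{\gamma}{6(1-\gamma)}<1.$$

By concavity, every equilibrium outcome has $Z_k\ge\big((p^*)^{1-s}+(1-p^*)^{1-s}\big)^k$. The base tends to $2>1/\gamma$ as $s\to1$. Hence $\alpha(\gamma)<1$.

### An Exceptional Discount Factor

**Game 2: Matching Pennies with Cooperation**

| | Cooperate | Heads | Tails |
|---|---|---|---|
| cooperate | 1,1 | −4,4 | −4,4 |
| heads | 4,−4 | 1,−1 | −1,1 |
| tails | 4,−4 | −1,1 | 1,−1 |

Game 2 resembles an example in (HNU15). Its minimax values are $0$, and the only punishment is a fair coin, so $\lambda_i(s)=2^s$. At $\gamma=3/4$, permanent cooperation is worth $4$, exactly as much as a departure. Thus $\alpha(3/4)=1$.

Take any two behaviors, and suppose that both cooperate on $N$ of the first $T$ steps. The obedient utilities of the two agents, summed over the bag, total $8N+O(1)$. Each robot can earn at least $4N$ in expectation by flipping a coin on its first step. For $\log_2(4/3)<s<1$, Lemma 8 then gives it another $\Omega(T^{1-s})$. So $\max_iR_i(T)=\Omega(T^{-s})$, and the exception in Theorem 1(b) cannot be removed. At this threshold, the threat that sustains cooperation has no room for rounding error.

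## Future Work

### Agents Without a Common Script

Our fast agents are designed together. We do not know which exponents can be achieved when each agent knows only its own utilities. Theorem 1(a) still applies to such agents.

### External Response Regret in General Games

Without suggestions, a robot may do strictly worse than the agent it replaces. The incentive constraints then no longer separate by history, as they do in Lemma 2. We have determined the external exponent only for zero-sum games.

## Conclusion

Response regret can vanish slowly even when the agents have nothing to learn, because a single history must supply all the randomness of an equilibrium. Outside a countable set of discount factors, one entropy exponent measures this cost for swap response regret in every bimatrix game. If the exponent is $1$, the rate $T^{-1+o(1)}$ is attainable. If it is smaller, it is the best possible exponent, and it is attained by agents that still minimize regret against every opponent.

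## References

(AB17) I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

(AFK+22) I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. arXiv:2204.11417, 2022.

(AHMP09) O. Angel, A. Holroyd, J. Martin, and J. Propp. Discrete low-discrepancy sequences. Preprint, 2009.

(APS90) D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

(BF81) J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

(BF11) M. Budinich and L. Fortnow. Repeated matching pennies with limited randomness. arXiv:1102.1096, 2011.

(GL00) S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

(HNU15) P. Hubáček, M. Naor, and J. Ullman. When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

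(Lev99) M. B. Levin. On the discrepancy estimate of normal numbers. *Acta Arithmetica* 88, 1999.

(LFO26) M. Liu, G. Farina, and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

(LOYZ26) M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486, 2026.

(NO00) A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior* 30, 2000.

(SALS15) V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.

(VG19) M. Valizadeh and A. Gohari. Playing games with bounded entropy: convergence rate and approximate equilibria. arXiv:1902.03676, 2019.

(Zin05) M. Zinkevich. Response regret. *AAAI Fall Symposium*, 2005.
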